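# Tight Regret Bounds for Zero-Sum Games Under Delay and Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a two-player zero-sum game with $m\ge4$ actions per player, played for $T$ rounds with feedback delayed by $D$ rounds. Zhuang, Tsuchiya, and Ito showed that $D+1$ copies of optimistic Hedge give an honest player regret $O(L+\sqrt{LC})$. Here $L=(D+1)\log m$, and $C\in(0,6T]$ bounds the total corruption of the opponent's strategies and observations. They gave no lower bound for this corrupted regime. We prove that under every learning dynamic, even a randomized one that knows $C$, an adaptive corruption can force an honest player to suffer expected regret

$$\Omega\left(\min\left\{T,\ D+1+\frac{L}{\log\big(1+\sqrt{L/C}\big)}\right\}\right).$$

For known $C\ge(\log m)/(D+1)$, we also prove a matching upper bound, using a randomized uncoupled dynamic. The existing bound is therefore optimal for $C\ge L$, and in this range of budgets we determine how far it can be improved. The rate shows that delay and corruption amplify each other. If $D+1\ge m$ and $T\ge L$, the minimax regret is $\Theta(D)$ without corruption, but a budget of only $(D+1)/\log m$ raises it to $\Theta(D\log m/\log\log m)$.

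## 1 INTRODUCTION

Players who repeatedly face an unknown zero-sum game can approach a Nash equilibrium by running online learning algorithms, at a speed governed by their regrets (Freund and Schapire, 1999). When both use optimistic Hedge over $m$ actions, the regrets are $O(\log m)$ however long the game lasts (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015).

This guarantee needs immediate feedback and faithful execution of the algorithms. Fujimoto et al. (2025) dropped the first requirement by delaying all observations by $D$ rounds. Tsuchiya et al. (2025) dropped the second through the *corrupted regime*, in which strategies and observations may be altered by a total amount $C$.

Recently, Zhuang et al. (2026) handled both difficulties by interleaving $H=D+1$ copies of optimistic Hedge. With $L=H\log m$, an honest player then has regret $O(L+\sqrt{LC})$. They also proved an $\Omega(D)$ lower bound, which charges the rounds before the first observation arrives. That bound involves neither $C$ nor $m$, and their summary table has no lower bound for the corrupted regime.

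The product $H\log m$ is particularly hard to justify. A long delay gives the players many rounds for experiments, and when $H\ge m$ they can try every action before any feedback arrives. A lower bound for the non-delayed game therefore cannot simply be multiplied by $H$. One might expect that the players learn the matrix in $O(H)$ rounds, and that a small corruption then costs a further $O(C)$. We show that this is false. Appendix A discusses other related work and the origins of our techniques.

### Contributions of This Paper

Our main contribution is a lower bound for the corrupted regime that holds for all learning dynamics, including randomized ones in which the players pool their observations. Suppose that $m\ge4$ and $T\ge L$. For $0<C\le L$, an honest player can be forced to suffer expected regret

$$\Omega\left(H+\frac{H\log m}{\log(2+L/C)}\right).$$

This holds however large $H$ is compared with $m$. The attack conceals a nested family of good actions, and it pays only for the probability that the players happen to place on them. It uses both kinds of corruption available to the opponent and reacts to the currently suggested strategies. For $L\le C\le6T$, we prove a lower bound of $\Omega(\sqrt{LC})$.

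We then show that these bounds are tight whenever $C\ge(\log m)/H$ is known to the players. For this purpose we give a randomized uncoupled dynamic with expected regret $O(H+L/\eta)+e^{O(\eta)}C$, where the learning rate $\eta\ge1$ can be as large as a constant multiple of $\log H$. This determines the minimax individual and social regrets up to absolute constants (Theorem 9). Table 1 compares the bounds.

The lower bound also limits dynamics that do not know $C$. For $T\ge L$, any guarantee of the form $R_0+\gamma(C+\sqrt{LC})$ with $\gamma\ge1$ must have $R_0=\Omega(L/\log(2\gamma))$ (Corollary 11). Thus, for every delay, reducing the term $H\log m$ by a factor $\eta$ requires a sensitivity to corruption that is exponential in $\eta$.

**Table 1:** Worst-case expected regret of an honest player, for $m\ge4$ and $T\ge L$. Here $H=D+1$, $L=H\log m$, and $C$ is the opponent's corruption budget. The new upper bound is tuned using $C$.

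| References | $(\log m)/H\le C\le L$ | $L\le C\le 6T$ |
|---|---|---|
| Upper bound, Zhuang et al. (2026) | $O(L)$ | $O(\sqrt{LC})$ |
| Lower bound, Zhuang et al. (2026) | $\Omega(D)$ | $\Omega(D)$ |
| **Upper bound, this work** (Theorem 9) | $O\big(H+L/\log(2+L/C)\big)$ | – |
| **Lower bound, this work** (Theorem 9) | $\Omega\big(H+L/\log(2+L/C)\big)$ | $\Omega(\sqrt{LC})$ |

## 2 PRELIMINARIES

This section specifies the protocol and the minimax regrets, and collects some facts about exponential weights.

**Notation.** We write $\Delta_m$ for the probability simplex on $[m]=\{1,\dots,m\}$, $e_i$ for its vertices, and $x(S)=\sum_{i\in S}x(i)$. The Kullback–Leibler divergence is $\mathrm{KL}(\cdot,\cdot)$, and $\mathrm{Var}_p(h)$ is the variance of $h(i)$ for $i\sim p$. The $i$-th row of a matrix $A$, viewed as a vector, is $A_i$. The map $\mathrm{clip}$ truncates each coordinate to $[-1,1]$. Throughout, $m\ge4$, $D\ge0$, $H=D+1$, and $L=H\log m$. Asymptotic notation hides only absolute constants.

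### 2.1 Two-Player Zero-Sum Games under Delay and Corruption

The game is given by an unknown matrix $A\in[-1,1]^{m\times m}$. Round $t\in[T]$ proceeds as follows.

1. The learning dynamic suggests $\widehat x^t,\widehat y^t\in\Delta_m$.
2. The players use $x^t=\widehat x^t+\widehat c_x^t\in\Delta_m$ and $y^t=\widehat y^t+\widehat c_y^t\in\Delta_m$. The $y$-player pays $\langle x^t,Ay^t\rangle$ to the $x$-player.
3. The vectors $Ay^t+\widetilde c_x^t$ and $A^\top x^t+\widetilde c_y^t$, both in $[-1,1]^m$, are sent to the $x$- and $y$-players, respectively. They arrive at the end of round $t+D$.

Following Zhuang et al. (2026), the corruption level of the $x$-player is

$$C_x=\sum_{t=1}^T\big(\|\widehat c_x^t\|_1+2\|\widetilde c_x^t\|_\infty\big),$$

and $C_y$ is defined in the same way. A player is *honest* if its own corruption level is zero. The regrets are

$$\mathsf{Reg}_x^T=\max_{z\in\Delta_m}\sum_{t=1}^T\langle z-x^t,Ay^t\rangle,\qquad \mathsf{Reg}_y^T=\max_{z\in\Delta_m}\sum_{t=1}^T\langle y^t-z,A^\top x^t\rangle .$$

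A *learning dynamic* computes the suggestions of round $t$ from its internal randomness and the vectors that have reached the two players, namely those of rounds $1,\dots,t-H$. It may know $T,D,m$, and the corruption budget, but it is not shown the corruption vectors. It is *uncoupled* if each player's suggestions use only that player's observations and private randomness. Our lower bounds cover all dynamics, and our upper bounds use uncoupled ones.

The corruption may depend on $A$ and on the history, including the current suggestions, but not on future coin tosses of the dynamic. For a deterministic dynamic, this is the same as fixing all corruption vectors in advance. Budgets must hold with probability one.

### 2.2 Minimax Regret

Let $\mathsf V_{\rm ind}(C)$ be the infimum, over learning dynamics, of the worst-case expected regret of an honest player whose opponent has corruption level at most $C$. The worst case ranges over the matrix, the corruption, and the choice of which player is honest.

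Let $\mathsf V_{\rm soc}(C)$ be the corresponding value for the social regret $\mathsf{Reg}_x^T+\mathsf{Reg}_y^T$ under the budget $C_x+C_y\le C$. The social regret divided by $T$ is the duality gap of the average strategies, so $\mathsf V_{\rm soc}(C)/T$ is their optimal convergence rate. Both values are nondecreasing in $C$.

We use one earlier regret bound. The uncoupled dynamic of Zhuang et al. (2026, Theorem 6 and Appendix B.1) guarantees, for every matrix and every corruption,

$$\mathsf{Reg}_x^T=O\Big(L+\sqrt{L(C_x+C_y)}+C_x\Big),\tag{1}$$

and symmetrically for the $y$-player. The case $D=0$ is due to Tsuchiya et al. (2025).

### 2.3 Exponential Weights with a Large Learning Rate

Fix $\eta\ge1$. For a distribution $p$ with full support on a finite set and a vector $h$, let $p[h]$ be the distribution with $p[h](i)\propto p(i)e^{\eta h(i)}$. For all distributions $z,w$, direct substitution gives

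$$\eta\langle z-w,h\rangle=\mathrm{KL}(z,p)-\mathrm{KL}(z,p[h])-\mathrm{KL}(w,p)+\mathrm{KL}(w,p[h]).\tag{2}$$

We write $a\preceq b$ if $a\le e^{c'\eta}b$ for an absolute constant $c'$. Since $\eta\ge1$, this notation absorbs constants and powers of $\eta$. The following standard estimates are proved in Appendix B.

**Lemma 1.** *For all $h,h'$, we have*

*(a) $\|p[h]-p[h']\|_1\le\eta\|h-h'\|_\infty$.*

*If $\|h\|_\infty,\|h'\|_\infty\le3$, then also*

*(b) $\mathrm{KL}(p[h],p[h'])\preceq\mathrm{Var}_p(h-h')\preceq\mathrm{KL}(p[h],p[h'])$;*

*(c) $\langle p[h]-p[h'],\zeta\rangle^2\preceq\mathrm{Var}_p(h-h')\,\mathrm{Var}_p(\zeta)$ for every vector $\zeta$. In particular, $\|p[h]-p[h']\|_1^2\preceq\mathrm{Var}_p(h-h')$.*

## 3 REGRET UPPER BOUNDS

In this section, we improve (1) for small corruption levels. The lower bounds in Section 4 can be read independently.

### 3.1 Proposed Learning Dynamic

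The players make one exponential-weights update every $O(H)$ rounds, with a large learning rate $\eta$. To keep such a step stable, the $y$-player anticipates the response of the $x$-player, using a sample of rows that the $x$-player reveals through its play.

Time is divided into *epochs* of six *stages*, and each stage has three *segments* of $H$ rounds. In epoch $k$, the suggestions equal the *default* strategies $(x_{k-1},y_{k-1})$ unless stated otherwise.

**Probing.** Let $\theta=e^{-14\eta}$. A player with default $w$ *probes* a strategy $z$ by suggesting

$$w,\qquad w+\theta(z-w),\qquad w-\theta(z-w)$$

in the three segments of a stage. These are valid strategies if $\theta z\le w$ coordinatewise, and their average is $w$. By the end of the stage, the other player knows the averages $o_1,o_2$ of its observations for the first two segments. It *reads* the vector $\mathrm{clip}(o_1+(o_2-o_1)/\theta)$. Without corruption, this vector is $Az$ for the $x$-player and $A^\top z$ for the $y$-player.

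**Implicit update.** For $q\in\Delta_m$ with full support and a finitely supported distribution $\mu$ on $[-1,1]^m$, define

$$\Gamma_\mu(z)=\frac{\mathbb E_{r\sim\mu}[e^{\eta\langle r,z-q\rangle}r]}{\mathbb E_{r\sim\mu}[e^{\eta\langle r,z-q\rangle}]}-\mathbb E_{r\sim\mu}[r].$$

This map is monotone, since it is the gradient of the convex function $G_\mu(z)=\eta^{-1}\log\mathbb E_\mu e^{\eta\langle r,z-q\rangle}-\langle\mathbb E_\mu r,z\rangle$. By its definition and Lemma 1(a),

$$\Gamma_\mu(q)=\mathbf 0,\qquad\|\Gamma_\mu(z)\|_\infty\le2,\qquad\|\Gamma_\mu(z)-\Gamma_\mu(z')\|_\infty\le\eta\|z-z'\|_1.\tag{3}$$

For $b\in[-1,1]^m$, let $\mathrm{Sol}(q,b,\mu)$ be the unique minimizer of $\langle b,z\rangle+G_\mu(z)+\mathrm{KL}(z,q)/\eta$ over $\Delta_m$. Its optimality condition is

$$z=q[-b-\Gamma_\mu(z)].\tag{4}$$

> **Algorithm 1** Learning dynamic with parameters $\eta\ge1$ and $\epsilon\in(0,1]$
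>
> Let $x_0=y_0=q_0$ be uniform. In epoch $k=1,2,\dots$, write $p=x_{k-1}$ and $q=q_{k-1}$, and run the following stages.
>
> 1. The $y$-player probes $q$. The $x$-player reads $g'$ and sets $u=p[g']$.
> 2. The $x$-player probes $u$. The $y$-player reads $b$ and sets $v_k=\mathrm{Var}_q(b)$ and $q'(j)=q(j)\big(1-\tfrac12(b(j)-\langle q,b\rangle)\big)$.
> 3. The $y$-player probes $q'$. The $x$-player reads $g''$ and sets $v_k'$ to $2\langle u,g'-g''\rangle$, truncated to $[0,1]$.
> 4. The $x$-player draws $i_1,\dots,i_H$ independently from $u$. In the $a$-th round of the second segment, it suggests $p+\epsilon v_k'(e_{i_a}-p)$. Let $o^{(a)}$ be the $y$-player's observation for that round, and let $\bar o$ be its average observation for the first segment. The $y$-player sets
> $$r_a=\mathrm{clip}\big(\bar o+(o^{(a)}-\bar o)/(\epsilon v_k)\big),$$
> with $r_a=\mathbf 0$ if $v_k=0$. It computes $y_k=\mathrm{Sol}(q,b,\mu)$, where $\mu$ is the empirical distribution of $r_1,\dots,r_H$.
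> 5. The $y$-player probes $y_k$. The $x$-player reads $g_k$ and sets $x_k=p[g_k]$.
> 6. The $x$-player probes $x_k$. The $y$-player reads $\ell_k$ and sets $q_k=q[-\ell_k]$.

All probes are valid under any corruption. Indeed, the readings lie in $[-1,1]^m$, so $u,x_k\le e^{2\eta}p$, and $q'$ is a distribution with $q'\le2q$. By (3) and (4), $y_k\le e^{6\eta}q$ and $q_k\le e^{8\eta}y_k$. Hence $q$, $q'$, and $y_k$ are all at most $e^{14\eta}y_{k-1}$.

Stage 3 lets the players agree on the amplitude of Stage 4. A constant amplitude would cause regret that grows with $T$, while a very small one would make the samples cheap to corrupt. We make the amplitude proportional to $v_k$, which measures the size of the coming update.

### 3.2 Individual and Social Regret Upper Bounds

**Theorem 2.** *There is an absolute constant $c\ge1$ with the following property. If $\eta\ge1$ and $e^{c\eta}\le H$, then Algorithm 1, with $\epsilon$ depending only on $\eta$, satisfies*

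$$\max\big\{\mathbb E[\mathsf{Reg}_x^T],\ \mathbb E[\mathsf{Reg}_y^T]\big\}\le108H+\frac{34L}{\eta}+e^{c\eta}C$$

*for every $T$, every matrix, and every corruption with $C_x+C_y\le C$.*

The expected social regret is at most twice this bound. The algorithm does not use $C$, although the best choice of $\eta$ depends on it.

### 3.3 Proof of Theorem 2

We first show that the implicit update is stable.

**Lemma 3.** *Let $z=\mathrm{Sol}(q,b,\mu)$ and $z^*=\mathrm{Sol}(q,b,\nu)$. Put $f=b+\Gamma_\mu(z)$ and $f^*=b+\Gamma_\nu(z^*)$. Then*

*(a) $\|z-q\|_1^2\preceq\mathrm{Var}_q(b)\preceq\mathrm{KL}(z,q)$;*

*(b) $\mathrm{Var}_q(f-f^*)+\|z-z^*\|_1^2\preceq\mathrm{Var}_q\big(\Gamma_\nu(z^*)-\Gamma_\mu(z^*)\big)$.*

*Proof.* Take any $f'\in[-3,3]^m$, and let $z'=q[-f']$ and $\zeta=f'-b-\Gamma_\mu(z')$. By (4) and monotonicity,

$$\mathrm{KL}(z,z')+\mathrm{KL}(z',z)=\eta\langle z-z',f'-f\rangle\le\eta\langle z-z',\zeta\rangle .$$

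Applying Lemma 1(b) on the left and Lemma 1(c) on the right gives

$$\mathrm{Var}_q(f-f')\preceq\mathrm{Var}_q(\zeta),\qquad\text{and hence}\qquad\|z-z'\|_1^2\preceq\mathrm{Var}_q(\zeta).$$

The choice $f'=f^*$ proves (b). The choice $f'=\mathbf 0$ gives $z'=q$ and $\zeta=-b$, which proves the first inequality in (a). Finally, by (3) and Lemma 1,

$$\mathrm{Var}_q(b)\le2\mathrm{Var}_q(f)+2\eta^2\|z-q\|_1^2\preceq\mathrm{Var}_q(f)\preceq\mathrm{KL}(z,q).\qquad\square$$

Next, fix a complete epoch $k$ and define

$$\delta_k=\frac1H\sum_{t\in\text{epoch }k}\big(\|\widehat c_x^t\|_1+\|\widehat c_y^t\|_1+\|\widetilde c_x^t\|_\infty+\|\widetilde c_y^t\|_\infty\big).$$

Then $\delta_k\le144$ and $\sum_k\delta_k\le C/H$. The summand for round $t$ bounds the $\ell_\infty$-distances of the two observations from $A\widehat y^t$ and $A^\top\widehat x^t$. Clipping cannot increase the error, so

$$\text{every reading in epoch }k\text{ has }\ell_\infty\text{-error at most }\delta_k/\theta.\tag{5}$$

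Let $\nu$ be the law of the row $A_i$ for $i\sim u$, and let $\rho_k=H^{-1}\sum_a\|r_a-A_{i_a}\|_\infty\le2$. The constants hidden in $\preceq$ below do not depend on $\epsilon$.

**Lemma 4.** *With probability one,*

$$|v_k'-v_k|\preceq\delta_k,\qquad v_k\rho_k\preceq\delta_k/\epsilon,\qquad\|\ell_k-b-\Gamma_\nu(y_k)\|_\infty\preceq\delta_k.$$

*Proof.* The definition of $q'$ gives $v_k=2\langle b,q-q'\rangle\in[0,1]$. By (5), both this number and $2\langle u,g'-g''\rangle$ are within $4\delta_k/\theta$ of $2\langle u,A(q-q')\rangle$. This proves the first bound.

For the second bound, assume $v_k>0$. Write

$$\bar o=A^\top p+\xi,\qquad o^{(a)}=A^\top p+\epsilon v_k'(A_{i_a}-A^\top p)+\xi_a,$$

where $\|\xi\|_\infty\le\delta_k$ and $H^{-1}\sum_a\|\xi_a\|_\infty\le\delta_k$. Before clipping, $r_a-A_{i_a}$ equals

$$\xi+\Big(\frac{v_k'}{v_k}-1\Big)(A_{i_a}-A^\top p)+\frac{\xi_a-\xi}{\epsilon v_k}.$$

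Therefore $v_k\rho_k\le\delta_k+2|v_k'-v_k|+2\delta_k/\epsilon\preceq\delta_k/\epsilon$.

For the third bound, note that $x_k=u[g_k-g']$. By (5) and Lemma 1(a), $\|x_k-u[A(y_k-q)]\|_1\preceq\delta_k$. Moreover,

$$A^\top\big(u[A(y_k-q)]\big)=A^\top u+\Gamma_\nu(y_k).$$

Applying (5) to the readings $\ell_k$ of $A^\top x_k$ and $b$ of $A^\top u$ finishes the proof. $\square$

Let $P_k=\mathrm{KL}(y_k,q_k)$ and $Q_k=\mathrm{KL}(y_k,q_{k-1})$. These are the positive and negative terms in the regret of the $y$-player.

**Lemma 5.** $\mathbb E[P_k]\preceq\mathbb E[v_k/H+\delta_k/\epsilon]$.

*Proof.* Use the notation of Lemma 3 with $z=y_k$, and let $\zeta=\Gamma_\nu(z^*)-\Gamma_\mu(z^*)$. We have

$$f-\ell_k=(f-f^*)+\big(\Gamma_\nu(z^*)-\Gamma_\nu(y_k)\big)+\big(b+\Gamma_\nu(y_k)-\ell_k\big).$$

Since $y_k=q[-f]$ and $q_k=q[-\ell_k]$, Lemma 1(b), Lemma 3(b), (3), and Lemma 4 give

$$P_k\preceq\mathrm{Var}_q(f-\ell_k)\preceq\sum_jq(j)\zeta(j)^2+\delta_k^2.\tag{6}$$

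It remains to bound $\zeta$. Let $\phi(r)=e^{\eta\langle r,z^*-q\rangle}-1$. Then

$$\Gamma_\mu(z^*)(j)=\frac{\mathbb E_\mu[\phi(r)r(j)]-\mathbb E_\mu[\phi(r)]\,\mathbb E_\mu[r(j)]}{1+\mathbb E_\mu[\phi(r)]},\tag{7}$$

and likewise for $\nu$. The denominators are at least $e^{-2\eta}$.

Lemma 3(a), applied to $\nu$, gives $\|z^*-q\|_1\preceq\sqrt{v_k}$. Hence each of the three functions

$$\psi_{j,1}(r)=\phi(r)r(j),\qquad\psi_{j,2}(r)=\phi(r),\qquad\psi_{j,3}(r)=\sqrt{v_k}\,r(j)$$

has absolute value $\preceq\sqrt{v_k}$ and $\ell_\infty$-Lipschitz constant $\preceq\sqrt{v_k}$ on $[-1,1]^m$. From (7),

$$|\zeta(j)|\preceq\sum_{l=1}^3\big|\mathbb E_\mu\psi_{j,l}-\mathbb E_\nu\psi_{j,l}\big|\preceq\sqrt{v_k}\,\rho_k+\sum_{l=1}^3\Big|\frac1H\sum_{a=1}^H\psi_{j,l}(A_{i_a})-\mathbb E_\nu\psi_{j,l}\Big|.$$

The objects $q,b,u,\nu,z^*$, and $v_k$ are determined before Stage 4. Conditionally on the history at that time, the rows $A_{i_a}$ are independent with law $\nu$. Each term in the last sum therefore has conditional second moment $\preceq v_k/H$.

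Substituting into (6) gives $\mathbb E[P_k]\preceq\mathbb E[v_k/H+v_k\rho_k^2+\delta_k^2]$. We conclude by Lemma 4, $\rho_k\le2$, and $\delta_k\le144$. $\square$

*Proof of Theorem 2.* By Lemmas 3–5, there is an absolute constant $c_1$ such that $\Lambda=e^{c_1\eta}$ satisfies $\Lambda\ge2\eta/\theta$ and

$$v_k\le\Lambda Q_k,\qquad v_k'\le v_k+\Lambda\delta_k,\qquad\mathbb E[P_k]\le\Lambda\,\mathbb E[v_k/H+\delta_k/\epsilon].\tag{8}$$

Set $\epsilon=\Lambda^{-2}$ and $c=3c_1+5$, so that $H\ge2\Lambda^2$. Let $n=\lceil T/(18H)\rceil-1$. All sums below run over the complete epochs $k=1,\dots,n$. With $Q=\mathbb E\sum_kQ_k$, (8) gives

$$\mathbb E\sum_kP_k\le Q/2+\Lambda^3C/H.$$

Define

$$X=\max_{z\in\Delta_m}\sum_k\langle z-x_k,Ay_k\rangle,\qquad Y=\max_{z\in\Delta_m}\sum_k\langle y_k-z,A^\top x_k\rangle .$$

Apply (2) with $(p,h,w)=(x_{k-1},g_k,x_k)$ and with $(p,h,w)=(q_{k-1},-\ell_k,y_k)$. Telescoping gives, for every $z$,

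$$\eta\sum_k\langle z-x_k,g_k\rangle\le\log m,\qquad\eta\sum_k\langle y_k-z,\ell_k\rangle\le\log m+\sum_k(P_k-Q_k).$$

Using (5) to replace the readings by their true values, we obtain

$$\eta\,\mathbb E[X]\le\log m+\frac{\Lambda C}{H},\qquad\eta\,\mathbb E[Y]\le\log m-\frac Q2+\frac{2\Lambda^3C}{H}.\tag{9}$$

Taking the average strategies as comparators shows that $X+Y\ge0$. Thus $Q\le4\log m+6\Lambda^3C/H$. By (8) and $\Lambda\ge\eta$,

$$4\epsilon H\,\mathbb E\sum_kv_k'\le\frac{4(HQ+C)}{\Lambda}\le\frac{16L}{\eta}+28\Lambda^2C.\tag{10}$$

We now return to the actual rounds. During a probe, one player's suggestions are constant and the other's average to the default. By bilinearity, probes do not change the regret of the suggestions against any comparator. The contributions to $\mathsf{Reg}_x^T$ are therefore as follows:

- the defaults in epochs $1,\dots,n$ contribute at most $18H(X+4)$, where the $4$ accounts for the index shift;
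- Stage 4 of these epochs adds at most $4\epsilon H\sum_kv_k'$;
- the last epoch adds at most $36H$;
- replacing the suggestions by the strategies actually used adds at most $2C$.

The same bounds hold for $\mathsf{Reg}_y^T$ with $Y$ in place of $X$. By (9) and (10), each expected regret is at most $108H+34L/\eta+66\Lambda^3C$, and $66\Lambda^3\le e^{c\eta}$. $\square$

## 4 REGRET LOWER BOUNDS

In this section, we prove the lower bounds. We begin with the main construction, which shows that a small budget can make the players pay for the delay many times.

### 4.1 Small Corruption Levels

**Theorem 6.** *Let $B\ge4$, $K\ge1$, and $N\ge1$ be integers with*

$$B^K\le m,\qquad N\le\min\{T,KH\},\qquad C\ge16N/B.$$

*Then $\mathsf V_{\rm ind}(C)\ge N/4$ and $\mathsf V_{\rm soc}(C)\ge N$. The second bound holds even if only strategies are corrupted.*

Each action receives a secret level, and the higher level wins. During the $k$-th block of $H$ rounds, counted from zero, all probability on levels above $k$ is moved down to level $k$. The feedback then reveals which actions lie above level $k$, but nothing about their order. When it arrives, the players can concentrate on those actions, but only a $1/B$ fraction of them needs to be concealed in the next block.

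*Proof.* Fix a learning dynamic, and represent its randomness by a seed.

**The game.** Draw a chain $[m]=S_0\supset S_1\supset\dots\supset S_K$, where each $S_k$ with $k\ge1$ is a uniformly random subset of $S_{k-1}$ of size $B^{K-k}$. Then $|S_{k+1}|/|S_k|\le1/B$ for $0\le k<K$. Draw a second chain $(S_k')$ in the same way. The two chains and the seed are independent. Define

$$\lambda(i)=\max\{k:i\in S_k\},\qquad\lambda'(j)=\max\{k:j\in S_k'\},\qquad A(i,j)=\mathrm{sgn}\big(\lambda(i)-\lambda'(j)\big),$$

with $\mathrm{sgn}(0)=0$. Write $S_K=\{i^*\}$ and $S_K'=\{j^*\}$. Row $i^*$ is nonnegative, and column $j^*$ is nonpositive.

**The corruption.** A round $t\le N$ belongs to *phase* $k=\lfloor(t-1)/H\rfloor<K$. Put

$$\alpha_t=\widehat x^t(S_{k+1}),\qquad\beta_t=\widehat y^t(S_{k+1}').$$

Call round $t$ *censored* if $t\le N$ and $\sum_{s\le t}(\alpha_s+\beta_s)\le4N/B$.

In a censored round, obtain $\bar x^t$ from $\widehat x^t$ by moving all mass on $S_{k+1}$ to the smallest element of $S_k\setminus S_{k+1}$. Obtain $\bar y^t$ in the same way from the second chain. In all other rounds, let $(\bar x^t,\bar y^t)=(\widehat x^t,\widehat y^t)$. In every round, the vectors sent to the players are $A\bar y^t$ and $A^\top\bar x^t$.

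This single run of the dynamic is consistent with three scenarios.

- **(X)** The players use $(\widehat x^t,\bar y^t)$, and the $y$-player's observation is changed from $A^\top\widehat x^t$ to $A^\top\bar x^t$. The $x$-player is honest.
- **(Y)** The players use $(\bar x^t,\widehat y^t)$, and the $x$-player's observation is changed from $A\widehat y^t$ to $A\bar y^t$. The $y$-player is honest.
- **(S)** The players use $(\bar x^t,\bar y^t)$, and no observation is changed.

In a censored round, $\|\bar x^t-\widehat x^t\|_1=2\alpha_t$ and $\|\bar y^t-\widehat y^t\|_1=2\beta_t$. Such a round adds at most $4(\alpha_t+\beta_t)$ to $C_x+C_y$ in each scenario. Hence $C_x+C_y\le16N/B\le C$ with probability one.

**The budget suffices with probability at least $1/2$.** Consider the auxiliary run in which all of the first $N$ rounds are censored regardless of the threshold. Let $\mathcal F_k$ be generated by the seed and the sets $S_0,S_0',\dots,S_k,S_k'$. We claim that the suggestions of phase $k$ are $\mathcal F_k$-measurable and that its feedback is $\mathcal F_{k+1}$-measurable.

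Because of the delay, the suggestions of phase $k$ depend only on the seed and the feedback of earlier phases. By induction, they are $\mathcal F_k$-measurable. The feedback of phase $k$ is

$$(A\bar y^t)(i)=\sum_j\widehat y^t(j)\,\mathrm{sgn}\big(\min\{\lambda(i),k+1\}-\min\{\lambda'(j),k\}\big),$$

$$(A^\top\bar x^t)(j)=\sum_i\widehat x^t(i)\,\mathrm{sgn}\big(\min\{\lambda(i),k\}-\min\{\lambda'(j),k+1\}\big).$$

Both expressions are $\mathcal F_{k+1}$-measurable, which proves the claim.

Given $\mathcal F_k$, the set $S_{k+1}$ is a uniformly random subset of $S_k$ of its prescribed size. Therefore

$$\mathbb E[\alpha_t\mid\mathcal F_k]=\widehat x^t(S_k)\frac{|S_{k+1}|}{|S_k|}\le\frac1B,$$

and the same holds for $\beta_t$. By Markov's inequality, the event

$$\mathcal E=\Big\{\sum_{t\le N}(\alpha_t+\beta_t)\le4N/B\Big\}$$

has probability at least $1/2$ in the auxiliary run. On $\mathcal E$, the actual run coincides with the auxiliary one, so its first $N$ rounds are all censored.

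**The regret.** Define

$$Z_t=\langle e_{i^*},A\bar y^t\rangle-\langle\bar x^t,Ae_{j^*}\rangle\ge0.$$

In a censored round, $\bar x^t$ and $\bar y^t$ are supported below level $K$, so $Z_t=2$. The social regret in scenario (S) is at least $\sum_tZ_t$, whose expectation is at least $2N\Pr(\mathcal E)\ge N$.

Next, add the regret of the $x$-player against $i^*$ in scenario (X) to the regret of the $y$-player against $j^*$ in scenario (Y). Round $t$ contributes

$$Z_t'=Z_t-\langle\widehat x^t-\bar x^t,A\bar y^t\rangle+\langle\bar x^t,A(\widehat y^t-\bar y^t)\rangle .$$

In an uncensored round, $Z_t'=Z_t\ge0$. In a censored round of phase $k$, the entries of $A\bar y^t$ on $S_k$ lie in $[0,1]$, and those of $A^\top\bar x^t$ on $S_k'$ lie in $[-1,0]$. Mass is moved only within these sets, so

$$Z_t'\ge2-\alpha_t-\beta_t\ge0.$$

Thus $\sum_tZ_t'$ is always nonnegative, and on $\mathcal E$ it is at least $2N-4N/B\ge N$. The expected regrets of the two honest players sum to at least $N/2$, so one of them is at least $N/4$.

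For each of the two claims, averaging over the chains gives a fixed matrix that attains the bound. $\square$

### 4.2 Large Corruption Levels

For large budgets we use random signs that are constant on blocks of $H$ rounds. The dynamic may know the horizon, so we must prevent it from protecting both players by building up negative regret before the attack.

**Theorem 7.** *Let $d=\lfloor\log_2m\rfloor-1$. If $n\ge1$ is an integer with $ndH\le\min\{T,C/2\}$, then $\mathsf V_{\rm ind}(C)\ge dH\sqrt n/4$. Only the opponent's strategies are corrupted.*

*Proof.* Give each player $2^d$ *main* actions $s\in\{-1,1\}^d$ and $2d$ *auxiliary* actions $(l,\sigma)\in[d]\times\{-1,1\}$. We have $2^d+2d\le m$, and any remaining actions are copies of a main action. Let

$$A\big(s,(l,\sigma)\big)=\frac{1+\sigma s_l}{2}=-A\big((l,\sigma),s\big),$$

and let entries between two actions of the same kind be zero.

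There is no corruption in the first $T_0=T-ndH$ rounds. Put $W=\sum_{t\le T_0}\langle x^t,Ay^t\rangle$. Main rows are nonnegative and main columns are nonpositive. Over these rounds, the regret against every main action is therefore at least $-W$ for the $x$-player and at least $W$ for the $y$-player. Since $A=-A^\top$, we may exchange the players if necessary and assume $\mathbb E[W]\le0$.

Split the remaining rounds into blocks of length $H$, indexed by $(l,j)\in[d]\times[n]$. Throughout block $(l,j)$, the $y$-player uses action $(l,\sigma_{l,j})$, where the $\sigma_{l,j}$ are independent uniform signs. Then $C_x=0$ and $C_y\le2ndH\le C$.

By the delay, the strategies of the $x$-player within a block are independent of that block's sign. Its expected gain is thus at most $1/2$ per round. Over the same blocks, the best main action gains

$$\frac{ndH}{2}+\frac H2\sum_{l=1}^d\Big|\sum_{j=1}^n\sigma_{l,j}\Big|.$$

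A sum $U$ of $n$ independent signs has $\mathbb EU^2=n$ and $\mathbb EU^4\le3n^2$. Hölder's inequality gives $\mathbb E|U|\ge\sqrt{n/3}$. Hence

$$\mathbb E[\mathsf{Reg}_x^T]\ge-\mathbb E[W]+\frac{dH}{2}\sqrt{n/3}\ge\frac{dH\sqrt n}{4}.\qquad\square$$

We also need two elementary bounds. The first uses the initial silent period, as in Zhuang et al. (2026, Theorem 8).

**Lemma 8.** *For $C\in[0,6T]$, both minimax regrets are at least $\min\{T,H\}/2$. Moreover, $\mathsf V_{\rm soc}(C)\ge\lfloor C/6\rfloor$.*

*Proof.* Let $A=e_i\mathbf 1^\top$ for a uniformly random $i$. Then $\mathsf{Reg}_y^T=0$ and $\mathsf{Reg}_x^T=\sum_t(1-x^t(i))$. Without corruption, the first $\min\{T,H\}$ strategies are independent of $i$, which proves the first claim. For the second, let the $x$-player use an action other than $i$ in $\lfloor C/6\rfloor\le T$ rounds. $\square$

## 5 MINIMAX REGRET IN THE CORRUPTED REGIME

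We now combine the bounds. Define

$$\Psi(C)=\frac{L}{\log\big(1+\sqrt{L/C}\big)}.$$

This is $\Theta(L/\log(2+L/C))$ for $C\le L$ and $\Theta(\sqrt{LC})$ for $C\ge L$.

**Theorem 9.** *For all $m\ge4$, $D\ge0$, $T\ge1$, and $0<C\le6T$,*

$$\mathsf V_{\rm ind}(C)=\Omega\big(\min\{T,H+\Psi(C)\}\big),\qquad\mathsf V_{\rm soc}(C)=\Omega\big(\min\{T,H+\Psi(C)+C\}\big).$$

*If also $C\ge(\log m)/H$, a randomized uncoupled dynamic that knows $C$ attains both bounds up to absolute constants.*

*Proof.* **Lower bounds.** Suppose first that $C<12L$. Let

$$B=\max\{4,\lceil16L/C\rceil\},\qquad K=\lfloor\log m/\log B\rfloor,\qquad N=\min\{T,KH\}.$$

Then $N\le L$, so $16N/B\le C$. Apply Lemma 8, together with Theorem 6 if $K\ge1$. Both minimax regrets are at least $\min\{T,(K+1)H\}/8$. Now $(K+1)H\ge\max\{H,L/\log B\}$, and $\log B=O(\log(1+\sqrt{L/C}))$ because $L/C>1/12$. Thus both are $\Omega(\min\{T,H+\Psi(C)\})$.

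Suppose next that $C\ge12L$. The integer $d$ in Theorem 7 satisfies $L/3\le dH\le2L$. Take $n=\lfloor C/(6dH)\rfloor\ge1$. Then $ndH\le C/6\le T$, so

$$\mathsf V_{\rm ind}(C)=\Omega(\sqrt{LC})=\Omega(\Psi(C)).$$

In both cases, Lemma 8 supplies the term $\min\{T,H\}$ and gives $\mathsf V_{\rm soc}(C)\ge C/12$. Since $\Psi(C)=O(C)$ in the second case, the lower bounds follow.

**Upper bounds.** Each regret is at most $2T$. Let $s=\sqrt{L/C}$. The assumption on $C$ says that $s\le H$. Let $c$ be the constant in Theorem 2.

If $s\le e^c$, then $L+\sqrt{LC}=O(\Psi(C))$, and (1) gives both bounds. Otherwise, apply Theorem 2 with $\eta=(\log s)/c$. Each expected regret is then at most

$$108H+\frac{34cL}{\log s}+\frac Ls=O(H+\Psi(C)).\qquad\square$$

The first consequence is that the costs of delay and corruption do not add.

**Corollary 10.** *Suppose that $H\ge m\ge4$ and $T\ge L$. Then $\mathsf V_{\rm ind}(0)=\Theta(H)$, whereas*

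$$\mathsf V_{\rm ind}(C)=\Theta\left(\frac{H\log m}{\log\log m}\right)\qquad\text{for all }C\in[H/\log m,\ H].$$

*Proof.* By monotonicity and Theorem 9,

$$\mathsf V_{\rm ind}(0)\le\mathsf V_{\rm ind}\big((\log m)/H\big)=O\big(H+L/\log(1+H)\big)=O(H).$$

Lemma 8 gives the matching lower bound. For the second claim, apply Theorem 9 with $L/C\in[\log m,\log^2m]$. $\square$

The second consequence concerns a single dynamic that must work for all corruption levels.

**Corollary 11.** *Let $m\ge4$, $T\ge L$, and $\gamma\ge1$. Suppose that a dynamic guarantees each honest player expected regret at most $R_0+\gamma(C+\sqrt{LC})$, for every matrix and every budget $C\in[0,L]$ of the opponent. Then*

$$R_0=\Omega\left(H+\frac{L}{\log(2\gamma)}\right).$$

*For $e^c\le\gamma\le H$, Algorithm 1 attains this order without knowing $C$.*

*Proof.* Lemma 8 with $C=0$ gives $R_0\ge H/2$. Next, take $C=L/(a\gamma)^4$ for a constant $a\ge2$. Theorem 9 gives, for an absolute constant $c_0>0$,

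$$R_0\ge\frac{c_0L}{3\log(a\gamma)}-\frac{2L}{a^2\gamma}.$$

For $a=\max\{2,12/c_0\}$, the right-hand side is at least $c_0L/(6\log(a\gamma))$. The last claim is Theorem 2 with $\eta=(\log\gamma)/c$. $\square$

In particular, for $T\ge L$, the term $H\log m$ in (1) cannot be improved by more than a constant factor while the corruption terms keep their order.

## 6 CONCLUSION

We proved lower bounds for zero-sum games under delay and corruption, for $m\ge4$ actions per player and every budget $0<C\le6T$. They are tight for known $C\ge(\log m)/(D+1)$. The dynamic of Zhuang et al. (2026) is minimax optimal once $C\ge(D+1)\log m$. For smaller budgets in our range and $T\ge L$, the largest possible improvement over its bound is a factor $\Theta(\min\{\log m,\log(2+L/C)\})$.

Our matching upper bound holds in expectation and tunes its learning rate using $C$. We do not know whether one uncoupled dynamic can attain the minimax rate for all budgets simultaneously. It would also be interesting to determine the rate when the players have very different numbers of actions.

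## A ADDITIONAL RELATED WORK

**Regret bounds in games.** Tsuchiya et al. (2025) prove several lower bounds in terms of the corruption level without delay, and leave a complete characterization open. Esposito et al. (2026) obtain optimal dependence on arbitrary delays in self-play and against arbitrary opponents. For optimality in self-play, they rely on the $\Omega(D)$ bound of Zhuang et al. (2026).

Tsuchiya (2026) shows that deterministic dynamics have minimax regret $\Theta(\min\{T,\log m\})$ in square games without delay or corruption. His construction hides information in directions orthogonal to all earlier strategies. Related lower bounds for matrix-vector queries are due to Hadiji et al. (2023), Kornowski and Shamir (2024), and Wu and Fang (2026). With exact feedback, $m$ queries reveal the whole matrix. Theorem 6 hides information through corruption instead, and so it continues to apply when each delay period contains arbitrarily many queries.

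**Lower bound techniques.** Nested random layers are a known tool for bounding adaptivity (Balkanski and Singer, 2018). The closest construction we know is the layered tournament used by Gopi et al. (2020) for parallel maximum selection. Those arguments limit the number of queries in each batch. Theorem 6 replaces that limit by a corruption charge, and couples two scenarios to place the regret on an honest player. Theorem 7 combines the blocking argument of Weinberger and Ordentlich (2002) with the classical random-sign argument, as in Ben-David et al. (2009).

**Upper bound techniques.** Implicit updates underlie the conceptual prox-method (Nemirovski, 2004) and clairvoyant multiplicative weights (Piliouras et al., 2022). Carmon et al. (2019) combine an exact gradient with a sampled correction, and Karmarkar et al. (2025) use local models of the matrix to take long proximal steps. Parallel boosting reuses samples over several reweighting steps at an exponential cost (Lyu et al., 2024; da Cunha et al., 2024). Tsuchiya (2026) reveals columns through small mixtures. Algorithm 1 builds on these ideas. Its Stage 3 supplies the common amplitude that keeps the dynamic uncoupled and robust for arbitrary horizons.

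## B OMITTED PROOFS

### B.1 Proof of Lemma 1

For $s\in[0,1]$, let $p_s=p[h+s(h'-h)]$. Differentiation gives

$$\frac{d}{ds}\langle p_s,\zeta\rangle=\eta\,\mathrm{Cov}_{p_s}(h'-h,\zeta).\tag{11}$$

The covariance has absolute value at most $\|h-h'\|_\infty\|\zeta\|_\infty$. Integrating and maximizing over $\|\zeta\|_\infty\le1$ proves (a).

Now suppose that $\|h\|_\infty,\|h'\|_\infty\le3$. Then $e^{-6\eta}p\le p_s\le e^{6\eta}p$. Since $\mathrm{Var}_p(\zeta)=\min_{a\in\mathbb R}\sum_ip(i)(\zeta(i)-a)^2$, every vector $\zeta$ satisfies

$$e^{-6\eta}\mathrm{Var}_p(\zeta)\le\mathrm{Var}_{p_s}(\zeta)\le e^{6\eta}\mathrm{Var}_p(\zeta).\tag{12}$$

Taylor's formula for the logarithm of the normalizing constant of $p_s$ gives

$$\mathrm{KL}(p_0,p_1)=\eta^2\int_0^1(1-s)\,\mathrm{Var}_{p_s}(h'-h)\,ds.$$

Together with (12), this proves (b).

For (c), apply the Cauchy–Schwarz inequality to (11), use (12), and integrate. Taking $\zeta$ to be the sign vector of $p[h]-p[h']$ gives the $\ell_1$ bound. $\square$
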